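# The Simulation Cost of an Unknown Hessian: Minimax Optimal Newton Algorithms for Convex Objectives with Stable Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many noisy simulations are needed to minimize an $N$-parameter convex objective whose Hessian stays within a fixed factor $\kappa>1$ of an unknown, possibly singular, matrix. The constraint set lies in the unit ball, simulations may be run in the ball of radius two, and the noise is sub-Gaussian. Normalize the noise level and the range of the objective to one. For large $N$ and small $\varepsilon$, the minimax number of simulations for accuracy $\varepsilon$ is of order $\min\{N^2/\varepsilon^3,\ N^{7/3}/\varepsilon^2\}$, with no logarithmic gap. If the matrix is known, the order is $N^2/\varepsilon^2$. The upper bound is attained by a simultaneous perturbation Newton algorithm that deliberately stops estimating the Hessian early. The lower bound holds for all adaptive algorithms. We also give the dependence on a strong convexity constant, and show that the minimax regret over $T$ simulations is of order $\min\{(NT)^{2/3},\ N^{5/4}\sqrt T\}$ for $N^2\le T\le e^N$.

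**Keywords** Newton algorithms · Simultaneous perturbation · Simulation optimization · Hessian estimate · Minimax lower bound · Regret

## 1 Introduction

In simulation optimization, a performance measure has to be minimized using only noisy observations of its values. The main expense is usually the number of simulations. Kiefer and Wolfowitz [1] estimated the gradient in an $N$-dimensional parameter from $2N$ simulations, and Spall [2] reduced this to two by perturbing all coordinates at once.

Gradient schemes suffer when the objective is badly scaled, and this has motivated a line of work on Newton schemes. Fabian [3] used $O(N^2)$ simulations per Hessian estimate. Spall [4] needed four, and Bhatnagar [5] gave variants with between one and four. Bhatnagar and Prashanth [6] introduced a balanced three-simulation estimate, together with two algorithms that avoid inverting the Hessian. A recent continuation is [7]. These estimates are cheap but very noisy, so the cost of one update says little about the cost of a solution. The question behind this work is therefore a different one. *How many simulations, in total, does it cost not to know the Hessian?*

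We answer it for objectives whose Hessian stays within a factor $\kappa$ of a fixed matrix $H$. These are the objectives with stable Hessians of [8], on which exact Newton steps converge at a rate independent of conditioning. They are called $\kappa$-convex in [9]. Every objective that is twice continuously differentiable near a nondegenerate minimum is locally of this kind.

Suppose first that the noise level and the range of the objective are one. Shamir [10] proved that order $N^2/\varepsilon^2$ simulations are necessary for accuracy $\varepsilon$. This order is attained when the objective is well conditioned in known coordinates [11]. Yu et al. [12, 13] and the subsequent work [14] obtained Hessian-dependent or Hessian-independent rates for quadratics and for strongly convex objectives with Lipschitz Hessians, mainly as the budget tends to infinity. For bounds that are uniform in $H$, the best that we know come from Newton methods for general convex bandits [15, 16]. Up to logarithms, they give $N^3/\varepsilon^2$ simulations and regret $N^{3/2}\sqrt T$. The method of [9] has regret of order $N^{5/2}\sqrt T$, up to logarithms, for adversarially changing losses.

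In this paper, we show that neither $N^2$ nor $N^3$ is the answer. Let $\sigma$ be the noise level, $\Lambda$ a bound on the range of the objective, and $\mu\ge0$ a lower bound on the eigenvalues of $H$. Put

$$\bar\mu:=\max\{\mu,\varepsilon\},\qquad Q:=\max\Big\{1,\ \min\Big\{\frac{\Lambda}{\bar\mu},\ \Big(\frac{N\varepsilon^2}{\bar\mu^2}\Big)^{1/3}\Big\}\Big\}. \tag{1}$$

In the model of Sect. 2, the minimax number of simulations is of order

$$\frac{N^2\sigma^2}{\varepsilon^2}\,Q \tag{2}$$

(Theorems 4.1 and 5.1). Here $\kappa>1$ is fixed, $N$ and $\Lambda/\bar\mu$ exceed suitable constants, and $\sigma\ge\varepsilon\log(\Lambda/\varepsilon)$. If $H$ is given, the factor $Q$ disappears (Corollary 5.1). Thus $Q$ is the price of the unknown Hessian. It never exceeds $N^{1/3}$, and it is one as soon as $\varepsilon\le\mu/\sqrt N$. For $\Lambda=\sigma=1$, $\mu=0$ and $N^2\le T\le e^N$, we also find the order of the minimax regret (Theorems 4.2 and 5.2).

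The exponent comes from a trade-off. Take $\mu=0$. Estimating the Hessian to resolution $\eta$ costs $N^3\sigma^2/\eta^2$ simulations. The curvature that remains unresolved slows the subsequent search by a factor $\eta/\varepsilon$. The two costs balance at $\eta=N^{1/3}\varepsilon$, and our lower bound shows that no algorithm can avoid this trade-off.

The hard objectives reveal their minimizer only inside a tube around a hidden subspace. We take this idea from Rajaraman [17], who used it to prove a regret lower bound of order $N^{5/4}\sqrt T$, up to logarithms, for general convex Lipschitz functions. Our contributions are a construction inside the much smaller class of stable Hessians, an analysis that loses no logarithm, and the matching algorithm.

Section 2 sets up the model and Sect. 3 describes the algorithm. Its analysis is in Sect. 4, the lower bounds are in Sect. 5, and Sect. 6 concludes.

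## 2 The Framework

Let $B_r$ be the closed Euclidean ball of radius $r$ in $\mathbb R^N$, $N\ge2$. Let $C\subset B_1$ be a nonempty closed convex set, and let $J$ be twice continuously differentiable near $B_2$. We wish to minimize $J$ over $C$. Denote a minimizer by $\theta^*$, and put $\Phi(\theta):=J(\theta)-J(\theta^*)$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M^2:=x^TMx$. The letter $K$ denotes absolute constants that may change from line to line.

**Assumption 2.1** *There is a symmetric matrix $H\succeq\mu I$, where $\mu\ge0$, such that*

$$H\preceq\nabla^2J(\theta)\preceq\kappa H\quad\text{for all }\theta\in B_2 .$$

*Further, $\max_{B_2}J-\min_{B_2}J\le\Lambda$.*

Second differences along diameters of $B_2$, and the optimality of $\theta^*$, give

$$H\preceq\tfrac12\Lambda I,\qquad \Phi(\theta)\ge\tfrac12\|\theta-\theta^*\|_H^2\quad(\theta\in C). \tag{3}$$

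As in [6], perturbed parameters are allowed to leave $C$.

**Assumption 2.2** *A simulation may be run at any $\theta\in B_2$ and returns $J(\theta)+\xi$. Conditionally on all earlier outputs and all random draws made so far by the algorithm, $E[e^{\lambda\xi}]\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$.*

An algorithm knows $C,\kappa,\mu,\Lambda$ and $\sigma$, but not $H$. It selects parameters $\theta_1,\dots,\theta_T\in B_2$ using past outputs and its own randomness, and returns $\hat\theta\in C$. Its error is $\Phi(\hat\theta)$. Its regret is $E\sum_{t\le T}\Phi(\theta_t)$, the excess cost incurred while tuning.

We call a symmetric matrix $M$ *$\eta$-accurate* if

$$\tfrac12(H+\eta I)\preceq M\preceq2\kappa(H+\eta I). \tag{4}$$

We shall use the following consequence of the divergence theorem (see [18]). If $\Delta$ is uniform on the unit sphere, $\omega$ is uniform on $B_1$, and $f$ is continuously differentiable, then

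$$N\,E[f(\Delta)\Delta]=E[\nabla f(\omega)]. \tag{5}$$

## 3 The Algorithm

The inputs are an accuracy $\varepsilon>0$, a Hessian resolution $\eta$ with $\bar\mu\le\eta\le\Lambda$, and a probability $p\in(0,1/2]$. Let $\varepsilon_j:=2^{-j}\Lambda$. Let $m$ be the least index with $\varepsilon_m\le\varepsilon/6$, and $m_0$ the largest index with $\varepsilon_{m_0}\ge\eta$. Thus $m_0<m$. Put

$$\eta_j:=\max\{\varepsilon_j,\varepsilon_{m_0}\},\qquad Q_j:=\frac{\eta_j}{\max\{\mu,\varepsilon_j\}}\ge1 .$$

Start with $M_0:=\Lambda I$ and any $\theta(0)\in C$. Stage $j$ consists of the following steps.

**Step 1** If $j\ge m_0$, set $M_{j+1}:=M_j$ and go to Step 2. Otherwise, let

$$R:=(\varepsilon_j/8)^{1/2}M_j^{-1/2},\qquad \tau_j:=3N+\log(2/p)+m_0-j,$$

$$q_j:=\big\lceil K_0\kappa^2\tau_j\,(\kappa^2N+N^2\sigma^2/\varepsilon_j^2)\big\rceil,$$

where $K_0$ is the absolute constant of Lemma 4.1. Draw $\Delta,\hat\Delta$ independently and uniformly on the unit sphere. Obtain outputs $Z^{\pm\pm}$ at the four parameters $\theta(j)+R(\pm\Delta\pm\hat\Delta)$, and form

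$$Y:=\tfrac14\big(Z^{++}-Z^{+-}-Z^{-+}+Z^{--}\big),\qquad G:=\tfrac12N^2\,Y\,\big(\Delta\hat\Delta^T+\hat\Delta\Delta^T\big).$$

Do this $q_j$ times, and let $\bar G$ be the average of the matrices $G$. Set

$$M_{j+1}:=\Gamma\big(R^{-1}\bar GR^{-1}+\varepsilon_{j+1}I\big), \tag{6}$$

where $\Gamma$ raises every eigenvalue below $\varepsilon_{j+1}/2$ to that value.

**Step 2** Let $M:=M_j$ and $\delta:=\varepsilon_{j+1}$, and put

$$R:=\Big(\frac{\delta}{4\kappa}\Big)^{1/2}M^{-1/2},\qquad\gamma:=\frac{\delta^2}{8\kappa N(\delta^2+\sigma^2)},\qquad n_j:=\Big\lceil\frac{24\kappa Q_j}{\gamma}\Big\rceil .$$

Set $x_1:=\theta(j)$. For $k=1,\dots,n_j$, draw a uniformly random orthonormal basis $\Delta_1,\dots,\Delta_N$, and obtain outputs $Z_i^\pm$ at $x_k\pm R\Delta_i$. Update

$$g_k:=R^{-1}\sum_{i=1}^N\frac{Z_i^+-Z_i^-}{2}\,\Delta_i,\qquad x_{k+1}:=\Pi_M\big(x_k-\gamma M^{-1}g_k\big), \tag{7}$$

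where $\Pi_M$ is the projection onto $C$ in the norm $\|\cdot\|_M$. Let $\theta(j+1)$ be the average of $x_2,\dots,x_{n_j+1}$.

**Step 3** Repeat Steps 1 and 2 for $j=0,\dots,m-1$, and return $\hat\theta:=\theta(m)$.

The operator $\Gamma$ ensures that $M_j\succeq\eta_jI/2$ on every sample path. Hence $\|R\|\le1/2$ in Step 1 and $\|R\|\le1$ in Step 2, so all simulated parameters lie in $B_2$.

**Remark 3.1** The quantity $4Y$ is the difference of two balanced second differences of the kind used in [6], taken with $\hat\Delta$ and $-\hat\Delta$. Equivalently, it is a symmetric form of the four-simulation estimate of [4]. Spherical perturbations and random orthonormal bases are studied in [19]. Refining a preconditioner along a halving sequence of regularizers is a device from [20].

**Remark 3.2** The matrix $M_j$ shapes the perturbations as well as the step, as it does in [12, 15]. It also defines the projection. The algorithms of [6] use it only for the step.

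## 4 Convergence Analysis

Let $\mathcal A_j$ be the event that $M_i$ is $\eta_i$-accurate for all $i\le j$. By (3), $\mathcal A_0$ always holds.

### 4.1 Analysis of the Hessian Update

**Lemma 4.1** *If $K_0$ is a sufficiently large absolute constant, then $P(\mathcal A_m)\ge1-p$.*

*Proof* Fix $j<m_0$, so that $\eta_j=\varepsilon_j$. Condition on the history before stage $j$, and suppose that $\mathcal A_j$ holds. Let $\phi(w):=J(\theta(j)+Rw)$ for $\|w\|\le2$. Since $H\preceq2M_j$,

$$0\preceq\nabla^2\phi\preceq\tfrac14\kappa\varepsilon_jI. \tag{8}$$

Apply (5) in $\Delta$ and then in $\hat\Delta$. With $\omega,\hat\omega$ independent and uniform on $B_1$, this gives

$$E[G]=E[\nabla^2\phi(\omega+\hat\omega)]=R\bar HR,\qquad H\preceq\bar H\preceq\kappa H,$$

where $\bar H$ is an average of Hessians of $J$.

Fix $\hat\Delta$. The noise-free part of $Y$ is odd in $\Delta$, and by (8) it is $\kappa\varepsilon_j/4$-Lipschitz in $\Delta$. A mean-zero $L$-Lipschitz function on the sphere has $L^k$ norm at most $KL\sqrt{k/N}$ [21, Sect. 5.1]. Adding the noise, the conditional $L^k$ norm of $NY$ given $\hat\Delta$ is at most $Kv\sqrt k$, where $v:=\kappa\varepsilon_j\sqrt N+N\sigma$.

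For a unit vector $x$, write

$$x^TGx=(NY)\,\big(\sqrt N\langle\Delta,x\rangle\big)\,\big(\sqrt N\langle\hat\Delta,x\rangle\big).$$

The second factor has $L^k$ norm at most $K\sqrt k$. The third has second moment one and is bounded by $\sqrt N$. The Cauchy–Schwarz inequality, applied conditionally on $\hat\Delta$, yields

$$E|x^TGx|^k\le k!\,(Kv)^kN^{(k-2)/2},\qquad k\ge2 .$$

These bounds also hold conditionally on the earlier repetitions, so Bernstein's inequality applies. As $q_j\ge N\tau_j$, with probability at least $1-2e^{-\tau_j}$ we have

$$|x^T(\bar G-R\bar HR)x|\le Kv\Big(\sqrt{\frac{\tau_j}{q_j}}+\frac{\sqrt N\,\tau_j}{q_j}\Big)\le2Kv\sqrt{\frac{\tau_j}{q_j}} .$$

Take a union bound over a $1/4$-net of the sphere with at most $9^N$ points. The norm of a symmetric matrix is at most twice the maximum modulus of its quadratic form on this net. For $K_0$ large, we obtain

$$\|\bar G-R\bar HR\|\le\frac{\varepsilon_j}{64\kappa},$$

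except with probability $2\cdot9^Ne^{-\tau_j}\le p\,e^{-(m_0-j)}$. When this bound holds, (4) gives

$$\pm\big(R^{-1}\bar GR^{-1}-\bar H\big)\preceq\frac{M_j}{8\kappa}\preceq\tfrac14(H+\varepsilon_jI)\preceq\tfrac12(H+\varepsilon_{j+1}I).$$

The argument of $\Gamma$ in (6) is then $\varepsilon_{j+1}$-accurate, and $\Gamma$ leaves it unchanged. The failure probabilities sum to less than $p$. For $j\ge m_0$, neither $M_j$ nor $\eta_j$ changes. □

### 4.2 Analysis of the Parameter Update

**Lemma 4.2** *Condition on the history before Step 2 of stage $j$, and suppose that $\mathcal A_j$ holds. Then*

$$\sum_{k=2}^{n_j+1}E[\Phi(x_k)]\le\frac{\|\theta(j)-\theta^*\|_M^2}{2\gamma}+\frac{n_j\delta}{2}.$$

*Proof* For $x\in C$, let $\phi_x(w):=J(x+Rw)$ and $\tilde J(x):=E[\phi_x(\omega)]$. Since $H\preceq2M$,

$$0\preceq\nabla^2\phi_x\preceq\tfrac12\delta I. \tag{9}$$

Consequently $0\le\tilde J-J\le\delta/4$ on $C$. Also, $\tilde J$ is convex and $\nabla^2\tilde J\preceq2\kappa M$.

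Each $\Delta_i$ is uniform on the sphere, so (5) shows that $g_k$ has conditional mean $\nabla\tilde J(x_k)$. By (9),

$$\tfrac12\big(\phi_{x_k}(\Delta_i)-\phi_{x_k}(-\Delta_i)\big)=\langle\nabla\phi_{x_k}(0),\Delta_i\rangle+r_i,\qquad|r_i|\le\delta/8 .$$

The linear terms reproduce $\nabla J(x_k)$ exactly in (7), because the $\Delta_i$ form an orthonormal basis. Hence $\zeta_k:=\nabla\tilde J(x_k)-g_k$ satisfies

$$E\|\zeta_k\|_{M^{-1}}^2\le E\|g_k-\nabla J(x_k)\|_{M^{-1}}^2\le\frac{4\kappa}{\delta}N\Big(\frac{\delta^2}{64}+\frac{\sigma^2}2\Big)\le\frac{\delta}{4\gamma}. \tag{10}$$

The rest is the usual argument for smooth stochastic descent [22]. Let $h_k:=x_{k+1}-x_k$. Smoothness and convexity give

$$\tilde J(x_{k+1})-\tilde J(\theta^*)\le\langle g_k+\zeta_k,\,x_{k+1}-\theta^*\rangle+\kappa\|h_k\|_M^2 .$$

The optimality condition for the projection gives

$$2\gamma\langle g_k,x_{k+1}-\theta^*\rangle\le\|x_k-\theta^*\|_M^2-\|x_{k+1}-\theta^*\|_M^2-\|h_k\|_M^2 .$$

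Finally,

$$\langle\zeta_k,x_{k+1}-\theta^*\rangle\le\langle\zeta_k,x_k-\theta^*\rangle+\gamma\|\zeta_k\|_{M^{-1}}^2+\frac{\|h_k\|_M^2}{4\gamma},$$

and the first term on the right has mean zero. Since $\gamma\le1/(4\kappa)$, the terms in $\|h_k\|_M^2$ have a nonpositive sum. Sum over $k$, and use (10) and $0\le\tilde J-J\le\delta/4$. □

**Proposition 4.1** *For all $j\le m$, we have $E[\Phi(\theta(j))\mathbf 1_{\mathcal A_j}]\le\varepsilon_j$. For $j<m$, the iterates of stage $j$ satisfy*

$$\sum_{k=2}^{n_j+1}E[\Phi(x_k)\mathbf 1_{\mathcal A_j}]\le n_j\varepsilon_{j+1}. \tag{11}$$

*Proof* The first claim holds for $j=0$ by Assumption 2.1. Suppose that it holds for some $j<m$. Since $C\subset B_1$ and $H\succeq\mu I$, (3) gives

$$E\big[\|\theta(j)-\theta^*\|^2\mathbf 1_{\mathcal A_j}\big]\le\min\{4,\ 2\varepsilon_j/\mu\}\le\frac{4\varepsilon_j}{\max\{\mu,\varepsilon_j\}} .$$

By (3) and (4), it follows that

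$$E\big[\|\theta(j)-\theta^*\|_M^2\mathbf 1_{\mathcal A_j}\big]\le2\kappa(2\varepsilon_j+4\varepsilon_jQ_j)\le24\kappa\delta Q_j .$$

Lemma 4.2 and the choice of $n_j$ now give (11). The first claim for $j+1$ follows, because $\Phi$ is convex and nonnegative on $C$, and $\mathcal A_{j+1}\subset\mathcal A_j$. □

### 4.3 Simulation Budget and Regret

Steps 1 and 2 of stage $j$ use at most

$$K\kappa^4\tau_j\Big(N+\frac{N^2\sigma^2}{\varepsilon_j^2}\Big)\mathbf 1_{\{j<m_0\}}\qquad\text{and}\qquad K\kappa^2N^2Q_j\Big(1+\frac{\sigma^2}{\varepsilon_j^2}\Big) \tag{12}$$

simulations, respectively.

**Theorem 4.1** *Let Assumptions 2.1 and 2.2 hold, and let $0<\varepsilon\le\Lambda/2$. With $\eta=\bar\mu Q$ and $p=1/6$, the algorithm achieves $\Phi(\hat\theta)\le\varepsilon$ with probability at least $2/3$. The number of simulations it uses is at most*

$$K\kappa^4N^2Q\Big(\frac{\sigma^2}{\varepsilon^2}+\log^2\frac\Lambda\varepsilon\Big).$$

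*Proof* By Lemma 4.1, Proposition 4.1 and Markov's inequality, the failure probability is at most $1/6+\varepsilon_m/\varepsilon\le1/3$.

We have $m\le K\log(\Lambda/\varepsilon)$. Also, $Q_j=1$ for $j\le m_0$, and $Q_j\le12Q$ for $m_0<j<m$. Summing the second bound in (12) therefore gives at most $K\kappa^2N^2Q(m+\sigma^2/\varepsilon^2)$.

Step 1 uses no simulations if $m_0=0$. Otherwise $\eta<\Lambda$, so (1) gives $Q^3\ge N\varepsilon^2/\bar\mu^2$. The first bound in (12) sums to at most $K\kappa^4(N^2m^2+N^3\sigma^2/\eta^2)$, and

$$\frac{N^3\sigma^2}{\eta^2}=\frac{N^2\sigma^2}{\varepsilon^2}\cdot\frac{N\varepsilon^2}{\bar\mu^2Q^2}\le\frac{N^2\sigma^2}{\varepsilon^2}\,Q .\qquad\square$$

For the regret, we run the algorithm until $T$ simulations have been used. If it finishes earlier, the remaining simulations are run at $\hat\theta$.

**Theorem 4.2** *Let Assumptions 2.1 and 2.2 hold with $\Lambda=\sigma=1$ and $\mu=0$, and let $T\ge N^2$. For suitable inputs, the regret is at most*

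$$K\kappa^5\min\big\{(NT)^{2/3},\ N(N+\log T)^{1/4}\sqrt T\big\}.$$

*Proof* Take $p=1/T$ and put $D:=N+\log T$. The complement of $\mathcal A_m$ contributes at most one to the regret.

The simulations come in groups of $4$ or $2N$ that are symmetric about a center in $C$. On $\mathcal A_j$, by (8) and (9), the mean of $\Phi$ over a group in stage $j$ exceeds its value at the center by at most $\kappa\varepsilon_j/2$. This bounds the regret of each complete group by a nonnegative quantity. A final incomplete group costs at most $2N$.

By Proposition 4.1, stage $j$ thus contributes at most $K\kappa\varepsilon_j$ times its number of simulations. The simulations at $\hat\theta$ contribute at most $\varepsilon T$. Here $Q_j=\eta_j/\varepsilon_j$ and $\varepsilon_j\le1$, so summing (12) bounds the regret by

$$K\kappa^5\Big(\frac{N^2D}{\eta}\mathbf 1_{\{\eta<1\}}+\frac{N^2\eta}{\varepsilon^2}\Big)+\varepsilon T+2N+1 .$$

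If $\sqrt T\ge ND^{3/4}$, take $\varepsilon=ND^{1/4}/\sqrt T$ and $\eta=\varepsilon\sqrt D\le1$. Otherwise, take $\eta=1$ and $\varepsilon=(N^2/T)^{1/3}$. In each case the bound is at most $K\kappa^5\varepsilon T$, and $\varepsilon T$ equals the stated minimum. □

**Remark 4.1** Theorem 4.1 extends to long-run average costs, the setting of [6], under uniform ergodicity. Suppose that $J(\theta)$ satisfies Assumption 2.1 and is the stationary mean of a $[0,1]$-valued cost of a Markov chain. Suppose also that, for all $\theta\in B_2$, the chain is within $1/4$ of stationarity in total variation after $t_{\rm mix}$ steps from any state.

To produce each of $T$ outputs, hold the parameter for $t_{\rm mix}\lceil\log_2(100T)\rceil$ steps and then read the cost. Given the past, this output is within $1/(100T)$ in total variation of one satisfying Assumption 2.2 with $\sigma=1/2$. By coupling, the failure probability increases by at most $0.01$.

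## 5 Lower Bounds

Throughout this section, $\kappa>1$ and $C=B_1$, and the noise variables are independent $\mathcal N(0,\sigma^2)$. Constants $c_\kappa,K_\kappa>0$ depend only on $\kappa$.

### 5.1 The Hard Objectives

Let $d:=\lfloor N/2\rfloor$. Fix an amplitude $\alpha>0$, a length $r\in(0,1]$ and a stiffness $s\in[1,\sqrt d]$. Write $\theta=r(a,b)$ with $a\in\mathbb R^d$ and $b\in\mathbb R^{N-d}$. Let $\psi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

For $W\in\mathbb R^{(N-d)\times d}$ and $u\in\mathbb R^d$, define

$$z:=\sqrt s\,(b-Wa),\qquad J(\theta):=\alpha\Big(\|a\|^2+\|z\|^2-2\rho\,\langle u,a\rangle\,\psi\big(\|a\|^2+\|z\|^2\big)\Big). \tag{13}$$

The constant $\rho\in(0,1/8]$ is chosen in Lemma 5.1. The vector $u$ determines the minimizer, but it affects the output only in the tube $\|z\|<1$, whose position depends on $W$.

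We draw all entries of $W$ and $u$ independently from $\mathcal N(0,1/d)$. Let $\mathcal G:=\{\|W\|\le3,\ \|u\|\le2\}$. Standard Gaussian bounds [21] give $P(\mathcal G^c)\le2e^{-d/3}$ for large $d$, and $E\|W\|^4\le K$.

**Lemma 5.1** *There is $\rho$, depending only on $\kappa$, for which the following holds on $\mathcal G$. The objective (13) satisfies Assumption 2.1 for any $\mu\le\alpha/(11r^2)$ and $\Lambda\ge45\alpha s/r^2$, with a matrix $H$ that does not depend on $u$. Moreover,*

$$\Phi(\theta)\ge\tfrac12\alpha\big(\|a-\rho u\|^2+\|z\|^2\big)\quad\text{for all }\theta. \tag{14}$$

*Proof* Regard $J/\alpha$ as a function of $(a,z)$. Its last term is supported in the unit ball, and its Hessian has norm at most $K_1\rho$ for an absolute constant $K_1$. Choose $\rho$ so that $K_1\rho\le1$ and $2+K_1\rho\le\kappa(2-K_1\rho)$.

Let $A$ be the linear map $(a,b)\mapsto(a,z)$. Then $H:=(2-K_1\rho)\,\alpha r^{-2}A^TA$ satisfies $H\preceq\nabla^2J\preceq\kappa H$. Since $\|b\|\le\|z\|+3\|a\|$, we have $A^TA\succeq I/11$, which gives the claim about $\mu$.

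On $B_2$ we have $\|a\|^2+\|z\|^2\le44s/r^2$, and the last term of $J/\alpha$ has modulus at most $1/2$. This gives the claim about $\Lambda$.

The point $a=\rho u$, $z=0$ is stationary, because $\psi=1$ near it. The corresponding $\theta$ has norm at most $2\sqrt{10}\rho<1$, so it is $\theta^*$. Strong convexity in $(a,z)$ gives (14). □

### 5.2 The Information Gathered by an Algorithm

Fix an algorithm using $T\ge1$ simulations. Let $a_t,b_t,z_t$ correspond to $\theta_t$, and let $\mathcal I$ be the mutual information between $W$ and $(\theta_1,\dots,\theta_T)$. The next lemma bounds information through a logarithmic Sobolev inequality, as in [23].

**Lemma 5.2** *We have*

$$\mathcal I\le\frac{K\alpha^2s}{d\sigma^2}\sum_{t=1}^T\Big(1+\frac{E\|z_t\|^2}{r^2}\Big).$$

*Proof* Condition on $u$ and on the randomness of the algorithm, both of which are independent of $W$. Let $\ell(y\mid W)$ be the density of the output sequence $y$. The posterior of $W$ has density proportional to $\ell(y\mid W)$ with respect to its prior.

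For the prior $\pi=\mathcal N(0,I/d)$, the Gaussian logarithmic Sobolev inequality [24] states that

$$\mathrm{KL}(\nu\,\|\,\pi)\le\frac1{2d}\,E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|^2 .$$

Apply it to the posterior and average. The score is $\sigma^{-2}\sum_t\xi_t\nabla_WJ(\theta_t)$, a sum of martingale differences. By data processing,

$$\mathcal I\le\frac1{2d\sigma^2}\sum_tE\|\nabla_WJ(\theta_t)\|_F^2,$$

where $\|\cdot\|_F$ is the Frobenius norm. Differentiating (13) gives

$$\nabla_WJ=-2\alpha\sqrt s\,\big(1-2\rho\langle u,a\rangle\psi'\big)\,za^T .$$

Here $\|a\|\le2/r$, and $\psi'$ vanishes unless $\|a\|,\|z\|\le1$. Thus $\|\nabla_WJ\|_F^2\le K\alpha^2s(\|z\|^2/r^2+\|u\|^2)$. Since $E\|u\|^2=1$, the claim follows. □

We need an elementary small-ball bound. Suppose that $X$ is Gaussian in $\mathbb R^q$ and that its inverse covariance has trace at most $q\lambda$. Its density is then at most $(\lambda/2\pi)^{q/2}$, while a ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/q)^{q/2}$. Hence, for every $x$,

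$$P(\|X-x\|\le\varrho)\le(e\lambda\varrho^2/q)^{q/2}. \tag{15}$$

Call simulation $t$ a *hit* if $\|a_t\|^2+\|z_t\|^2<1$. Only hits have outputs that depend on $u$. Let $k:=\lfloor d/2\rfloor$, and let $\mathcal S$ be the event that

$$\frac1T\sum_{t\text{ a hit}}\operatorname{dist}(a_t,V)^2>\frac{32}s\quad\text{for every subspace }V\subset\mathbb R^d\text{ with }\dim V<k .$$

This event is empty if $s=1$. The next lemma shows that hits can be spread over many directions only if much has been learned about $W$.

**Lemma 5.3** *We have $P(\mathcal S)\le2(\mathcal I+\log2)/(dk)$.*

*Proof* Draw indices $t_1,\dots,t_k$ independently and uniformly from $\{1,\dots,T\}$. Call this tuple *good* if each $t_i$ is a hit and

$$\operatorname{dist}\big(a_{t_i},\operatorname{span}(a_{t_1},\dots,a_{t_{i-1}})\big)^2\ge16/s. \tag{16}$$

Let $f$ be the probability that the tuple is good, given $W$ and $(\theta_t)$.

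Hits have $\|a_t\|<1$. On $\mathcal S$, therefore, for any $V$ with $\dim V<k$, more than a fraction $16/s$ of all indices are hits at squared distance at least $16/s$ from $V$. It follows that $f\ge s^{-k}$ on $\mathcal S$.

Now let $P'$ be the law under which $W$ and $(\theta_t)$ are independent, with their original marginals. Fix the parameters and a tuple satisfying (16). Given $Wa_{t_1},\dots,Wa_{t_{i-1}}$, the vector $Wa_{t_i}$ is Gaussian in dimension $N-d\ge d$, with covariance at least $16I/(sd)$. A hit requires $\|Wa_{t_i}-b_{t_i}\|<s^{-1/2}$. By (15), this has conditional probability at most $(e/16)^{d/2}\le e^{-0.88d}$.

Hence $E'[f]\le e^{-0.88dk}$. Since $s\le\sqrt d$, Markov's inequality gives

$$P'(\mathcal S)\le s^ke^{-0.88dk}\le e^{-dk/2}.$$

Finally, data processing gives $P(\mathcal S)\log(1/P'(\mathcal S))\le\mathrm{KL}(P\,\|\,P')+\log2=\mathcal I+\log2$. □

**Proposition 5.1** *Let $d$ exceed a suitable absolute constant. Suppose that $\alpha^2T\le\sigma^2d^2s/4$, and that either $s=1$ or $\mathcal I\le d^2/100$. Let $\hat u$ be any function of $W$, the outputs and the randomness of the algorithm. Then*

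$$P\big(\mathcal G\cap\{\|\hat u-u\|>1/8\}\big)\ge4/5 .$$

*Proof* By Lemma 5.3, $P(\mathcal S)\le1/10$. Condition on $W$, the outputs and the randomness of the algorithm. These determine whether $\mathcal S$ holds. As (13) is affine in $u$, the conditional law of $u$ is Gaussian with inverse covariance

$$\Omega=dI+\frac{4\alpha^2\rho^2}{\sigma^2}\sum_t\psi_t^2\,a_ta_t^T,\qquad\psi_t:=\psi(\|a_t\|^2+\|z_t\|^2).$$

Outside $\mathcal S$, choose a subspace $V$ that violates its defining inequality, and let $q:=\dim V^\perp>d/2$. The compression of $\Omega$ to $V^\perp$ has trace at most

$$dq+\frac{\alpha^2}{16\sigma^2}\cdot\frac{32T}s\le dq+\frac{d^2}2\le2dq .$$

The inverse covariance of the projection of $u$ onto $V^\perp$ is a Schur complement of $\Omega$, so it is dominated by this compression. By (15) with $\lambda=2d$, the conditional probability that $\|\hat u-u\|\le1/8$ is at most $(e/16)^{d/4}$. The total failure probability is at most $1/10+(e/16)^{d/4}+P(\mathcal G^c)\le1/5$. □

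### 5.3 Minimax Bounds

**Theorem 5.1** *There is an absolute constant $N_0$ with the following property. Let $\kappa>1$, $N\ge N_0$ and $\Lambda\ge K_\kappa\bar\mu$. For every algorithm using*

$$T\le c_\kappa\frac{N^2\sigma^2}{\varepsilon^2}\,Q$$

*simulations, there is an objective satisfying Assumption 2.1 on which $\Phi(\hat\theta)>\varepsilon$ with probability at least $4/5$.*

*Proof* In (13), take $\alpha:=128\varepsilon/\rho^2$ and $r^2:=\varepsilon/\bar\mu$. Put $K_\kappa:=45\cdot128/\rho^2$ and

$$s:=\max\Big\{1,\ \min\Big\{\frac\Lambda{K_\kappa\bar\mu},\ (dr^4)^{1/3}\Big\}\Big\}.$$

By Lemma 5.1, Assumption 2.1 holds on $\mathcal G$. Further, $s$ is at least a constant multiple of $Q$, the constant depending only on $\kappa$. Given an absolute constant $c\le1/4$, we can therefore choose $c_\kappa$ so that the hypothesis on $T$ implies $\alpha^2T\le c\,\sigma^2d^2s$.

If $s>1$, then $s^3\le dr^4$. Since $\|z_t\|^2\le4s(1+\|W\|^2)/r^2$, Lemma 5.2 gives

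$$\mathcal I\le\frac{K\alpha^2s^2T}{d\sigma^2r^4}\le\frac{Kc\,d\,s^3}{r^4}\le Kc\,d^2 .$$

For $c$ small enough, Proposition 5.1 applies. Write $\hat\theta=r(\hat a,\hat b)$ and take $\hat u:=\hat a/\rho$. By (14), with probability at least $4/5$ the event $\mathcal G$ holds and $\Phi(\hat\theta)>\alpha\rho^2/128=\varepsilon$. Averaging over $(W,u)$ gives the required objective. □

Theorems 4.1 and 5.1 together establish (2). The next result identifies $Q$ as the cost of not knowing $H$. Its lower bound has the order already found in [10].

**Corollary 5.1** *Assume the hypotheses of Theorem 5.1 and $\sigma\ge\varepsilon\log(\Lambda/\varepsilon)$. If the algorithm is given $H$, the minimax number of simulations is of order $N^2\sigma^2/\varepsilon^2$, with constants depending only on $\kappa$.*

*Proof* For the upper bound, take $\eta=\bar\mu$, set $M_j:=H+\eta_jI$ and omit Step 1. Then $Q_j\le12$, and the second bound in (12) gives the claim. For the lower bound, take $s=1$ in the proof of Theorem 5.1. The event $\mathcal S$ is then empty, so Proposition 5.1 remains valid when the algorithm is given $W$, and hence $H$. □

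**Theorem 5.2** *Let $\kappa>1$, $\Lambda=\sigma=1$, $\mu=0$, $N\ge N_0$ and $T\ge N^2$. Every algorithm has, on some objective satisfying Assumption 2.1, regret at least*

$$c_\kappa\min\big\{(NT)^{2/3},\ N^{5/4}\sqrt T\big\}.$$

*Proof* For a small absolute constant $c\le1/45$, take

$$r:=1,\qquad s:=\min\{(T/d^2)^{1/3},\sqrt d\},\qquad\alpha:=c\,d\sqrt{s/T}.$$

Then $\alpha s\le c$, so Assumption 2.1 holds on $\mathcal G$. Also $\alpha^2T=c^2d^2s$, and $\alpha T$ has the order of the stated minimum. We may thus suppose that the regret is at most $\alpha T$ for every $(W,u)\in\mathcal G$.

By (14), $\sum_tE[\|z_t\|^2\mathbf 1_{\mathcal G}]\le2T$. By the Cauchy–Schwarz inequality,

$$E[\|z_t\|^2\mathbf 1_{\mathcal G^c}]\le4s\,E[(1+\|W\|^2)\mathbf 1_{\mathcal G^c}]\le K .$$

Lemma 5.2 now gives $\mathcal I\le K\alpha^2sT/d=Kc^2ds^2\le Kc^2d^2$. For $c$ small enough, Proposition 5.1 applies to $\hat u:=(\rho T)^{-1}\sum_ta_t$. On $\mathcal G$, (14) and convexity yield

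$$\sum_t\Phi(\theta_t)\ge\tfrac12\alpha\rho^2T\,\|\hat u-u\|^2 .$$

Some $(W,u)\in\mathcal G$ therefore has regret at least $\alpha\rho^2T/160$. □

Theorems 4.2 and 5.2 match up to a factor depending only on $\kappa$ whenever $\log T\le N$.

## 6 Conclusions

For convex objectives with stable Hessians, we found the order of the minimax number of simulations, and we showed that an unknown Hessian raises it by the factor $Q$ in (1). Without strong convexity, there are two regimes. If $\Lambda/\varepsilon\le N^{1/3}$, our algorithm estimates no Hessian and is already optimal. Beyond that threshold, it is optimal to estimate the Hessian to resolution $N^{1/3}\varepsilon$ and then stop. When the cost incurred during tuning is counted, the corresponding resolution is $\sqrt N\varepsilon$ (for $\log T\le N$).

The statements are minimax, and the hard objectives depend on the accuracy or on the budget. The lower bounds need $\kappa>1$, so they do not cover exact quadratics, and we have not optimized the dependence on $\kappa$. Our algorithm also simulates outside the constraint set. It would be interesting to know whether the same rates can be reached with feasible simulations alone on an arbitrary convex set, and how much changes when simulations share common random numbers.

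## References

1. Kiefer, J., Wolfowitz, J.: Stochastic estimation of the maximum of a regression function. Ann. Math. Stat. **23**, 462–466 (1952)
2. Spall, J.C.: Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Trans. Autom. Control **37**, 332–341 (1992)
3. Fabian, V.: Stochastic approximation. In: Optimizing Methods in Statistics, pp. 439–470. Academic Press, New York (1971)
4. Spall, J.C.: Adaptive stochastic approximation by the simultaneous perturbation method. IEEE Trans. Autom. Control **45**, 1839–1853 (2000)
5. Bhatnagar, S.: Adaptive multivariate three-timescale stochastic approximation algorithms for simulation based optimization. ACM Trans. Model. Comput. Simul. **15**, 74–107 (2005)
6. Bhatnagar, S., Prashanth, L.A.: Simultaneous perturbation Newton algorithms for simulation optimization. J. Optim. Theory Appl. **164**, 621–643 (2015)
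7. Pachal, S., Prashanth, L.A., Bhatnagar, S., Achar, A.: Generalized random direction Newton algorithms for stochastic optimization. arXiv:2602.19893 (2026)
8. Karimireddy, S.P., Stich, S.U., Jaggi, M.: Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv preprint (2018)
9. Suggala, A., Sun, Y.J., Netrapalli, P., Hazan, E.: Second order methods for bandit optimization and control. In: Conference on Learning Theory (2024)
10. Shamir, O.: On the complexity of bandit and derivative-free stochastic convex optimization. In: Conference on Learning Theory (2013)
11. Akhavan, A., Pontil, M., Tsybakov, A.B.: Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In: Advances in Neural Information Processing Systems (2020)
12. Yu, Q., Wang, Y., Huang, B., Lei, Q., Lee, J.D.: Sample complexity for quadratic bandits: Hessian dependent bounds and optimal algorithms. In: Advances in Neural Information Processing Systems (2023)
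13. Yu, Q., Wang, Y., Huang, B., Lei, Q., Lee, J.D.: Stochastic zeroth-order optimization under strongly convexity and Lipschitz Hessian: minimax sample complexity. In: Advances in Neural Information Processing Systems (2024)
14. Hessian-dependent sample complexity in zeroth-order stochastic optimization: suboptimality of convex-support sampling and optimal sample complexity. arXiv:2612.07429 (2026)
15. Lattimore, T., György, A.: A second-order method for stochastic bandit convex optimisation. In: Conference on Learning Theory (2023)
16. Fokkema, H., van der Hoeven, D., Lattimore, T., Mayo, J.J.: Online Newton method for bandit convex optimisation. In: Conference on Learning Theory (2024)
17. Rajaraman, N.: The price of hidden curvature: an $\widetilde\Omega(d^{5/4}\sqrt T)$ lower bound for bandit convex optimization. arXiv preprint (2026)
18. Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: ACM–SIAM Symposium on Discrete Algorithms (2005)
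19. Feng, Y., Wang, T.: Stochastic zeroth order gradient and Hessian estimators: variance reduction and refined bias bounds. arXiv:2205.14737 (2022)
20. Kapralov, M., Lee, Y.T., Musco, C., Musco, C., Sidford, A.: Single pass spectral sparsification in dynamic streams. SIAM J. Comput. **46**, 456–477 (2017)
21. Vershynin, R.: High-Dimensional Probability. Cambridge University Press, Cambridge (2018)
22. Lan, G.: An optimal method for stochastic composite optimization. Math. Program. **133**, 365–397 (2012)
23. Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T.A.: A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. In: IEEE International Symposium on Information Theory (2019)
24. Gross, L.: Logarithmic Sobolev inequalities. Am. J. Math. **97**, 1061–1083 (1975)
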